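# Lower Bounds for By-Pass Piping with Flow-Dependent Transfer Coefficients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graves, Whinston and Hatfield optimized waste disposal in an estuary with fixed transfer coefficients. They recommended that the coefficients be updated as effluent is moved. We determine how hard this makes by-pass piping with linear costs and prescribed lists of outfalls, which is otherwise a linear program. The estuary is one-dimensional and in steady state, with n sections and total effluent η ≤ 1 times the river flow.

For hydraulic coefficients in a fixed range, the oxygen goals can be met to tolerance ε, at no more than the optimal cost, by solving $n^{O(\eta/\varepsilon)}$ linear programs. Under the Exponential Time Hypothesis, no algorithm improves the order of this exponent. With zero tolerance, feasibility is complete for the existential theory of the reals, even on a uniform estuary with a uniform standard. The same completeness is proved for the standard pooling problem with one quality.

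## CONCLUSIONS AND RECOMMENDATIONS

For hydraulic coefficients in a fixed range, one linear program with no updating meets the goals to a tolerance of order η. Dividing that tolerance by K can be done with $n^{O(K)}$ linear programs. In the worst case it is as hard as finding a clique of size proportional to K in a graph. An updating procedure that always runs in time polynomial in the data and in 1/ε would give P = NP.

Exact solution meets a further obstacle: the only feasible plan can involve any prescribed real algebraic number. One can avoid updating by holding the volume discharged to each section fixed. Exact solution is then just as hard once wastes may be mixed at regional plants.

These are worst-case results, and they do not dispute the figures reported for the Delaware. We recommend stating a tolerance whenever coefficients are updated. We leave open the case in which every outfall is permitted and costs are proportional to distance.

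## I. INTRODUCTION

The report of Graves, Whinston and Hatfield [1] describes an estuary by Thomann's transfer coefficients [2], which give the oxygen lost in one section per unit of biochemical oxygen demand (BOD) discharged in another. With these coefficients fixed and costs linear, by-pass piping is a linear program [3].

A pipe moves water as well as waste, however, and the coefficients depend on the flow. The report notes this and proposes coupling the optimization with recalculation of the coefficients. Flow-dependent river models were afterwards treated by local non-linear programming [4]. We know of no earlier complexity bound for the coupled problem.

The closest results concern the pooling problem [5], in which streams are mixed at junctions and then divided. It is strongly NP-hard [6], even with one quality [7]. NP-hardness leaves open whether a solution always has a short certificate, such as a choice of pipes and a linear programming basis.

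The class ∃ℝ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities in real numbers. It contains NP, and an ∃ℝ-complete problem lies in NP only if the two classes coincide [8]. We know of no earlier proof of ∃ℝ-hardness for pooling.

Two published results are used.

**Clique Theorem** [9]. Assume the Exponential Time Hypothesis, that 3-SAT on m variables cannot be solved in time $2^{o(m)}$. Then no algorithm decides whether a graph with N vertices has a clique of size K in time $\phi(K)N^{o(K)}$, for any computable φ.

**Inversion Theorem** [10]. It is ∃ℝ-complete to decide whether equations of the forms $x+x'=x''$ and $xx'=1$ have a common solution with all variables in [1/2, 2]. (The further form x = 1 used in [10] can be written xx = 1.)

Section II derives the problem. Section III gives the upper bound, using the familiar device of enumerating rounded values of the variables that cause the non-linearity. Sections IV to VI give the lower bounds. The encoding of linear equations by flows in Section V is in the spirit of Itai [11], and the use of addition and inversion gadgets follows [10].

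## II. DERIVATION OF THE COUPLED PROBLEM

Number the sections 1, …, n going downstream, and take the river inflow as the unit of flow. Polluter j has volume $F_j>0$, BOD concentration $J_j\ge0$, and a list of permitted outfall sections. A *plan* divides $F_j$ into flows $f_{ij}\ge0$ to those sections. Its cost is linear in the $f_{ij}$. We assume $\sum_jF_j\le\eta\le1$, and all data are rational.

The volume received by section i, its load, and the flow leaving it are

$$q_i=\sum_jf_{ij},\qquad w_i=\sum_jJ_jf_{ij},\qquad Q_i=1+q_1+\dots+q_i .$$

Let $E_i\ge0$ be the tidal exchange between sections i and i+1, with $E_0=0$. With upstream differencing, the net transport out of section i of a substance with concentrations x is

$$(Tx)_i=Q_ix_i-Q_{i-1}x_{i-1}+E_{i-1}(x_i-x_{i-1})+E_i(x_i-x_{i+1}).$$

The BOD concentration L and the oxygen deficit D satisfy

$$(TL)_i+k_iL_i=w_i,\qquad (TD)_i+r_iD_i=k_iL_i. \tag{1}$$

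Here $k_i,r_i>0$ are the decay and reaeration rates multiplied by the volume of the section. The values of L and D at the boundaries 0 and n+1 are given and non-negative. For fixed Q, the deficit is an affine function of w, and its coefficients are the transfer coefficients.

Given positive goals $c_i$, put $c^*=\max c_i$. A plan is *feasible* if $D_i\le c_i$ for all i. It is *ε-feasible* if $D_i\le c_i+\varepsilon c^*$ for all i. To *solve the problem to tolerance ε* is to do one of the following:

1. return an ε-feasible plan that costs no more than any feasible plan;
2. report correctly that no plan is feasible.

The estuary is *κ-bounded* if all $k_i,r_i$ lie in [1/κ, κ] and all $E_i\le\kappa$. We write ‖·‖ for the maximum norm over sections 1, …, n.

**Sensitivity Lemma.** On a κ-bounded estuary, let Q and Q′ be non-decreasing sequences in [1, 2] with $Q_0=Q'_0=1$ and ‖Q−Q′‖ ≤ h. Then the deficits produced by the same loads satisfy

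$$\|D-D'\|\le12\kappa^5h\,\min(\|D\|,\|D'\|).$$

*Proof.* Rewrite the transport term as

$$(Tx)_i=q_ix_i+(Q_{i-1}+E_{i-1})(x_i-x_{i-1})+E_i(x_i-x_{i+1}). \tag{2}$$

Suppose x has zero boundary values. Where $|x_i|$ is largest, no term of (2) has sign opposite to $x_i$. Hence ‖x‖ ≤ κ‖(T+k)x‖, and likewise with r or T′. In particular (1) has a unique solution. The same argument at a negative minimum shows that L and D are non-negative.

The second equation of (1) now gives $k_iL_i\le(2+3\kappa)D_i$, so ‖L‖ ≤ 5κ²‖D‖. From (T′+k)(L′−L) = (T−T′)L we obtain

$$\|L'-L\|\le2\kappa h\|L\|\le10\kappa^3h\|D\|.$$

From (T′+r)(D′−D) = k(L′−L) + (T−T′)D we obtain

$$\|D'-D\|\le\kappa(10\kappa^4+2)h\|D\|\le12\kappa^5h\|D\|.$$

The roles of Q and Q′ may be exchanged. ∎

## III. SOLUTION BY LINEAR PROGRAMS

**Upper Bound Theorem.** On a κ-bounded estuary, the problem can be solved to any tolerance 0 < ε ≤ 1 by at most $(n+1)^{\lfloor36\kappa^5\eta/\varepsilon\rfloor}$ linear programs of polynomial size, each with fixed transfer coefficients.

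*Proof.* Put h = ε/(36κ⁵). A *staircase* is a non-decreasing sequence Q′ with $Q'_0=1$ and values in {1, 1+h, …, 1+⌊η/h⌋h}. It is determined by the first section, if any, at which each level is reached. There are therefore at most $(n+1)^{\lfloor\eta/h\rfloor}$ staircases.

For each staircase, let D′ be the deficit computed with the flows Q′. Minimize the cost subject to the linear constraints

$$Q'_i\le Q_i\le Q'_i+h,\qquad D'_i\le c_i+\varepsilon c^*/3. \tag{3}$$

By the Sensitivity Lemma, every feasible plan satisfies (3) for the staircase obtained by rounding its flows down.

Conversely, (3) implies ‖D′‖ ≤ 4c\*/3. The lemma then gives

$$D_i\le c_i+\left(\tfrac13+\tfrac49\right)\varepsilon c^*.$$

Return the cheapest plan found, or report infeasibility if none is found. ∎

## IV. A MATCHING LOWER BOUND

**Lower Bound Theorem.** Fix any rational η in (0, 1]. The following hold for 2-bounded estuaries, even with no tidal exchange and zero costs. The goals may vary by section.

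(a) Under the Exponential Time Hypothesis, no algorithm solves the problem to tolerance ε in time $\phi(1/\varepsilon)S^{o(\eta/\varepsilon)}$, where S is the input length and φ is any computable function.

(b) Unless P = NP, no algorithm does so in time polynomial in S and 1/ε.

(c) There is an absolute constant C with the following property. For each sufficiently large fixed integer K and ε = η/(CK), there are instances with arbitrarily large n whose feasible plans cannot be covered by fewer than $\Omega(n^K)$ convex sets of ε-feasible plans.

Part (c) needs no complexity assumption. It applies to the covering by the sets (3).

*Proof.* Take a graph with vertices 1, …, N and a clique size K ≤ N. We may assume that K exceeds a suitable absolute constant. Put

$$h=\eta/(2K),\qquad\gamma=1/100.$$

The constants implied by O(·) in the construction are absolute.

**Step 1: Reaches.** Take zero boundary values and E = 0. Divide the estuary into K *reaches*. In reach t put

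$$k_i=r_i=\mu_t=1+(t-\tfrac12)h\in[1,\tfrac32].$$

Divide each reach into *stretches* 0, …, N. Reach t has one *diluter*, a polluter of volume h and concentration zero. It may discharge into the first section of any of the stretches 1, …, N.

All other polluters share a total volume h² equally. The total effluent is thus η/2 + h² ≤ η. Counting the diluters alone, the flow in stretch p of reach t is $\mu_t+hz_{t,p}/2$, where

$$-1=z_{t,0}\le z_{t,1}\le\dots\le z_{t,N}=1.$$

**Step 2: Response to a load.** Put $\rho_i=Q_i/(Q_i+k_i)\le2/3$. Equations (1) become

$$Q_iL_i=\rho_i(Q_{i-1}L_{i-1}+w_i),$$

$$Q_iD_i=\rho_i\big[Q_{i-1}D_{i-1}+(1-\rho_i)(Q_{i-1}L_{i-1}+w_i)\big].$$

A unit load therefore causes a deficit of at most $(d+1)(2/3)^d$ at distance d downstream, and none upstream. Where the flow Q and the coefficient μ are constant, this deficit is exactly

$$a_d(Q)=\frac{(d+1)\mu Q^d}{(Q+\mu)^{d+2}}.$$

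Put $W_d=2\mu/a_d(\mu)$. For d ≤ 4 and |z| ≤ 1, Taylor expansion gives

$$W_d\,a_d(\mu+hz/2)=2\mu+(d/2-1)hz+O(h^2). \tag{4}$$

Added flow thus helps when d = 0 and harms when d = 4. Also $W_0=W_1=8\mu^2$. The distances 0 and 1 are equally good at z = 0, but they respond differently to z. This supplies the non-convexity.

**Step 3: Stations.** Choose ℓ = O(log(1/h)), at least 6, such that $\sum_{d\ge\ell}(d+1)(2/3)^d\le h^2$. Each stretch is a succession of *stations* of ℓ sections. The last section of a station is its *monitor*. Each station has its own *heavy* polluter, of one of four types.

| Type | Heavy load | Outfall distance above monitor | Goal at monitor | Room R(z) |
|---|---|---|---|---|
| 1 | $W_0$ | 0 | 2μ+h+γh | 1+z |
| 2 | $W_4$ | 4 | 2μ+h+γh | 1−z |
| 3 | $W_0$ | 0 or 1 | 2μ+h+γh | 1+max(z, z/2) |
| 4 | ¾$W_4$ | 4 | ¾(2μ+h)+γh | ¾(1−z) |

Each monitor is also a permitted outfall of exactly one *light* polluter, whose load is O(h). Every section then has load O(1), so ‖D‖ = O(1) for every plan. Choose an absolute constant c\* above this bound and above the monitor goals. Make it the goal of all other sections, and set

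$$\varepsilon=\gamma h/c^*=\eta/(CK),\qquad C=200c^*.$$

Write the light load entering a monitor as 4μhu. Since $a_0(\mu)=1/(4\mu)$, it contributes hu + O(h²) to the deficit there. Other stations contribute O(h²), by the choice of ℓ. The neglected volume h² changes the deficit by O(h²), by the Sensitivity Lemma. Hence (4) gives, at each monitor,

$$D_i-c_i=h\,(u-R(z)-\gamma)+O(h^2). \tag{5}$$

For type 3, (5) holds when the heavy polluter uses distance 0 for z ≥ 0 and distance 1 for z < 0. For any other division it holds with "≥".

As K is large, the error term is at most γh in absolute value. We draw two conclusions:

- If u ≤ R(z), with the stated choice for type 3, the monitor meets its goal.
- Every ε-feasible plan has u ≤ R(z) + 3γ at every monitor.

**Step 4: Light polluters.** Each stretch receives one station of type 3 and one of type 4. Their monitors are the outfalls of a *test* polluter with load 8μh. Its two values of u add up to 2, while the two rooms add up to

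$$1+\max(z,z/2)+\tfrac34(1-z)=\tfrac74+\tfrac14|z|. \tag{6}$$

For each t < t′ and each ordered pair of equal or non-adjacent vertices p, p′, add a *conflict* polluter with load 8h. Its outfalls are the monitors of four new stations:

- in reach t, type 1 in stretch p−1 and type 2 in stretch p;
- in reach t′, type 1 in stretch p′−1 and type 2 in stretch p′.

Because 1 ≤ μ ≤ 3/2, its four values of u add up to a number between 4/3 and 2.

**Step 5: Equivalence.** Suppose $p_1,\dots,p_K$ is a clique. Send all of diluter t to stretch $p_t$. Then $z_{t,p}=-1$ for $p<p_t$, and $z_{t,p}=1$ otherwise. All rooms are non-negative, and by (6) each test polluter fits.

Each conflict polluter has $p\ne p_t$ or $p'\ne p_{t'}$, say the former. If $p_t<p$, its type 1 station in reach t has room 2. If $p_t>p$, its type 2 station has room 2. Send its whole load to that station. The resulting plan is feasible.

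Conversely, take an ε-feasible plan. By (6), 7/4 + |z|/4 + 6γ ≥ 2 in every stretch. Thus

$$|z_{t,p}|\ge1-24\gamma>0. \tag{7}$$

Each reach therefore has a unique $p_t$ with $z_{t,p_t-1}<0<z_{t,p_t}$.

Suppose $p_t$ and $p_{t'}$ were equal or non-adjacent. All four stations of their conflict polluter would have room at most 24γ. Its values of u would add up to at most 4(24γ+3γ) = 1.08, which is less than 4/3. So the $p_t$ form a clique.

Solving the problem to tolerance ε thus decides the clique problem. The instance has size polynomial in N, and η/ε = CK. Part (a) follows from the Clique Theorem, and part (b) from the NP-hardness of the clique problem.

For (c), omit the conflict polluters and their stations, so that n = 2ℓK(N+1). Each of the $N^K$ choices of $(p_1,\dots,p_K)$ gives a feasible plan. The average of any two of these plans has some $z_{t,p}=0$, contrary to (7). No convex set of ε-feasible plans contains two of them. ∎

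## V. EXACT SOLUTION ON A UNIFORM ESTUARY

Fix any rational k, r, c > 0, E ≥ 0 and η in (0, 1]. In this section

$$k_i=k,\qquad r_i=r,\qquad E_i=E,\qquad c_i=c\qquad(1\le i\le n).$$

The number of sections, the boundary values and the polluters form the input.

**Exact Solution Theorem.** For every such choice of constants, deciding whether a feasible plan exists is ∃ℝ-complete, even if each polluter has at most two outfalls. For every real algebraic number α there is such an instance with exactly one feasible plan, and its flows generate the field ℚ(α).

The proof has three parts. A conservation law turns the goals into equations. Some of these equations then enforce linear relations among the flows, and the others enforce squaring.

### Forcing equality

Put

$$\bar q=\eta/n,\qquad\bar L=(r+\bar q)c/k,\qquad\bar w=(k+\bar q)\bar L.$$

Take the boundary values $L=\bar L$ and D = c at both ends. If every section received volume $\bar q$ and load $\bar w$, these same constants would solve (1).

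Call a section *plain* if it receives $(\bar q,\bar w)$ in every plan. Fix an integer τ > (2+E)²/(kr).

**Rigidity Lemma.** Suppose the total volume is $n\bar q$, the total load is $n\bar w$, and the last τ < n sections are plain. Then every feasible plan has $D_i=c$ for all i.

*Proof.* Put $e_i=L_i-\bar L$ and $g_i=c-D_i\ge0$. Both vanish at the boundaries. Add all the equations (1), and subtract the corresponding sum for the constant solution. The interior transport terms cancel, leaving

$$(Q_n+E)e_n=(Q_n+E)g_n+r\sum_ig_i. \tag{8}$$

Suppose some $g_i>0$. Then $e_n>0$. In each of the last τ sections, (1) and (2) give

$$(Q_{i-1}+E)(e_{i-1}-e_i)=E(e_i-e_{i+1})+(k+\bar q)e_i,$$

$$(Q_{i-1}+E)(g_{i-1}-g_i)=E(g_i-g_{i+1})+(r+\bar q)g_i+ke_i.$$

Work upstream from i = n. By induction, the first equation gives $e_{i-1}\ge e_i\ge e_n$. The second then gives $g_{i-1}-g_i\ge ke_n/(2+E)$. Hence

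$$rg_{n-\tau}\ge\frac{\tau kr\,e_n}{2+E}>(2+E)e_n\ge(Q_n+E)e_n,$$

which contradicts (8). ∎

Assume also that the first two sections are plain. Put $v_i=q_i-\bar q$, with $v_0=v_{n+1}=0$, and put $\beta=k+r+2\bar q$.

When D ≡ c, the second equation of (1) reads $L_i=\bar L+(c/k)v_i$. Substitute this in the first. Since (1) has a unique solution, a plan is feasible exactly when, for all i,

$$\frac kc(w_i-\bar w)=\beta v_i+v_i^2+Q_{i-1}(v_i-v_{i-1})+E(2v_i-v_{i-1}-v_{i+1}). \tag{9}$$

Suppose sections i−1, i+1 and i+2 are plain. Equation (9) at i+1 says $(Q_i+E)v_i=0$. Equation (9) at i then says $w_i=\bar w$. The one oxygen standard thus prescribes both the volume and the load of section i.

### Linear equations

A *meter* is a receiving point whose total volume and total load are prescribed. We first build a network of polluters and meters, and place it in the estuary afterwards.

**Variables.** For a variable y with bound |y| ≤ H, arrange 4m meters in a ring, with m ≥ 1 as large as needed. Prescribe volume 4H and load 4H at each.

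Join each two consecutive meters by a polluter with a pipe to both. The concentrations around the ring are 1, 0, 1, 2, 1, 0, 1, 2, …. The volume is 4H for concentration 1, and 2H otherwise.

Each meter now lacks one of the concentrations 0 and 2. Supply it from a further polluter of volume 2H. The second pipe of that polluter is called a *port*.

The two equations at a meter say that its inflows of concentrations 0, 1, 2 have the form

$$(H+t,\ 2H-2t,\ H+t).$$

These are non-negative exactly when |t| ≤ H. The shared polluters force t to alternate in sign around the ring, and we identify its two values with ±y.

Two meters joined at concentration 0 have ports of concentration 2 and opposite signs, and likewise with 0 and 2 exchanged. The ring therefore provides m ports of each kind ⟨±y, J⟩, meaning flow H ± y at concentration J = 0 or 2.

Ports will always be used in opposite pairs ⟨y, J⟩, ⟨−y, J⟩. Each unused pair goes to a meter of its own, which is prescribed their constant total.

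**Sums.** To impose $\pm y_1\pm y_2\pm y_3=b$, send the ports $\langle\pm y_i,0\rangle$ to a meter with volume $\sum H_i+b$ and load zero. Send the opposite ports to a meter with volume $\sum H_i-b$ and load zero. Shorter sums are treated alike.

**Proportions.** To impose y′ = λy with λ > 0, send ⟨y, 0⟩ and ⟨y′, 2⟩ to one meter, and their opposites to another. Add a polluter of concentration J = 2λ/(1+λ) and volume 2(H+H′), with a pipe to each. Prescribe what the meters receive when y = y′ = 0 and this polluter divides evenly.

Let t be its deviation from even division. Both meters then say

$$y+y'+t=0,\qquad2y'+Jt=0.$$

These equations determine t, with |t| ≤ H+H′, and they are solvable exactly when y′ = λy.

Any rational linear equation breaks into sums and proportions. Their number is at most a constant times the number of terms. The auxiliary variables are affine functions of the original ones, and we give them bounds large enough to be redundant.

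### Squaring

To impose s = y², reserve four consecutive sections j+1, …, j+4, with plain sections on both sides. Put $\bar Q_i=1+i\bar q$ and

$$\pi=(0,\ 1,\ -1,\ 0),$$

$$\theta=\big(-E,\ \ \beta+\bar Q_{j+1}+3E,\ \ -\beta-2\bar Q_{j+2}-3E,\ \ \bar Q_{j+3}+E\big).$$

The entries of each vector add up to zero. Suppose that $Q_j=\bar Q_j$ and $v_{j+i}=\pi_i\delta$. By direct substitution, the right side of (9) at section j+i is

$$\theta_i\delta+\pi_i\delta^2. \tag{10}$$

All flows in the network will be multiplied by a factor 0 < σ ≤ 1. Introduce variables $a_i,b_i$ for i = 1, …, 4 by the linear equations

$$a_i+b_i=\pi_iy,\qquad2b_i=(c/k)(\theta_iy+\sigma\pi_is). \tag{11}$$

Send $\langle a_i,0\rangle$ and $\langle b_i,2\rangle$ to section j+i. Send the eight opposite ports to one meter, prescribed what it receives when these variables vanish. That meter adds no condition, because (11) implies $\sum a_i=\sum b_i=0$.

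### Proof of the Exact Solution Theorem

Membership in ∃ℝ follows from the polynomial equations (1).

For hardness, take any system of rational linear equations and equations s = y², with a rational bound on the absolute value of each variable. Build the network above. Give each meter one section and each squaring four sections. Put at least two plain sections before, between and after these groups, and make the last τ sections plain.

The number of meters is bounded independently of the numerical coefficients. We may therefore fix n and the positions first, filling unused positions with plain sections. Next choose auxiliary bounds that are redundant for every σ ≤ 1.

Multiply all network flows by σ. Give each section a background polluter with no other outfall, chosen so that the section receives $(\bar q,\bar w)$:

- always, if it is plain;
- when its prescription holds, if it is a meter;
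- when $a_i=b_i=0$, if it belongs to a squaring.

For a sufficiently small σ, of polynomial bit length, all background volumes and loads are positive.

To find the totals, set every variable to zero. The only discrepancies occur at the paired meters of the sums, and they cancel. The total volume and load are therefore $n\bar q$ and $n\bar w$. By the Rigidity Lemma, feasibility is equivalent to (9).

In a feasible plan, every meter holds by the remark after (9). So all bounds and linear equations hold. By (11), each squaring has $v_{j+i}=\pi_i\sigma y$. These deviations add up to zero, so $Q_j=\bar Q_j$ at the start of every squaring. By (10) and (11), equation (9) there becomes

$$\sigma\theta_iy+\sigma^2\pi_is=\sigma\theta_iy+\sigma^2\pi_iy^2,$$

which says s = y².

Conversely, a solution of the system determines non-negative flows that satisfy (9) in every section. The feasible plans are thus a one-to-one affine image, with rational coefficients, of the solutions.

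Now take an instance of the Inversion Theorem. Write each variable as x = 5/4 + y with |y| ≤ 3/4. Express each product by

$$4xx'=(x+x')^2-(x-x')^2.$$

This gives a system of the required form and proves ∃ℝ-hardness.

Finally, given α, choose a rational interval in which it is the only root of its minimal polynomial. Center a variable on that interval. Evaluate the polynomial by Horner's rule, expressing products by squares, and set the result to zero. The system has exactly one solution, and its coordinates generate ℚ(α). ∎

In particular, alternating between rational linear programs and recalculation of the coefficients need not reach a feasible plan in finitely many rounds, even when one exists. Starting from rational flows, every basic solution it produces is rational.

## VI. REGIONAL PLANTS AND THE POOLING PROBLEM

If the volume received by each section is prescribed, the transfer coefficients never change and by-pass piping is again linear. Now admit regional plants which mix their inflows and remove nothing, like the junction points in the small example of [1]. All pipes leaving a plant carry the same concentration.

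The *standard pooling problem with one quality* has the same structure. Sources have capacities and concentrations. Terminals have capacities and upper limits on concentration. Permitted arcs lead from sources to terminals, either directly or through one mixing pool. We ask whether a given total flow can be delivered.

**Mixing Theorem.**

(a) On each uniform estuary of Section V, feasibility with mixing plants, listed pipes and prescribed section volumes is ∃ℝ-complete.

(b) The standard pooling problem with one quality is ∃ℝ-complete. This holds with all of the following restrictions together:

- the source concentrations are 0, 1 or 2;
- the capacities and limits come from a fixed finite set;
- each source has two arcs, and each terminal at most three;
- each pool has two inlets, two outlets and no capacity.

*Proof.* Both problems are systems of polynomial equations and inequalities, so they lie in ∃ℝ.

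Take an instance of the Inversion Theorem and write x = 5/4 + y. Build the rings and sums of Section V with H = 3/4. For each equation xx′ = 1, add one plant and two meters, as follows.

Feed the plant from the ports ⟨y, 0⟩ and ⟨y′, 2⟩, after raising the volumes of their two polluters by 3/2. The plant then receives x+1 units of concentration 0 and x′+1 units of concentration 2.

The first outlet goes to a meter with volume 3 and load 2. That meter also receives ⟨−y, 0⟩, whose flow is 2−x. So the outlet must carry volume 1+x and load 2.

The second outlet goes to a meter with volume 3 and load 4. That meter also receives ⟨−y′, 2⟩, whose flow is 2−x′. So the outlet must carry volume 1+x′ and load 2x′.

Volume and load balance at the plant. The two outlets have equal concentrations exactly when

$$\frac2{1+x}=\frac{2x'}{1+x'},$$

that is, when xx′ = 1. All meters can therefore be satisfied exactly when the instance is solvable.

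The four ports of this gadget always deliver volume 6 and load 6, which is what its meters require. As in Section V, total supply equals total prescription, in both volume and load.

For (a), place the meters in the estuary as before and prescribe $q_i=\bar q$. The Rigidity Lemma uses only the totals and the plain sections, so it still applies. Equation (9) reduces to $w_i=\bar w$, which enforces every meter.

For (b), replace each meter with prescription (V, W) by a terminal with capacity V and concentration limit W/V. Every V here is positive. Ask that the whole supply be delivered. This fills every terminal. No terminal can receive more load than its W, and the loads add up to ΣW, so each receives exactly W. The listed restrictions hold by construction. ∎

## APPENDIX A

(Nomenclature)

| Symbol | Meaning |
|---|---|
| $f_{ij}$ | flow from polluter j to section i |
| $q_i,\ w_i$ | volume and BOD load received by section i |
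| $Q_i,\ E_i$ | flow and tidal exchange from section i to section i+1 |
| $k_i,\ r_i$ | decay and reaeration coefficients |
| $L_i,\ D_i$ | BOD concentration and oxygen deficit |
| $c_i,\ c^*$ | deficit goal in section i, and the largest goal |
| η, ε | bound on total effluent, and tolerance |
| κ | bound on the hydraulic coefficients |

## APPENDIX B

(References)

[1] Graves, G.W., Whinston, A.B., and Hatfield, G.B., *Mathematical Programming for Regional Water Quality Management*, Federal Water Quality Administration, Report 16110 FPX, 1970.

[2] Thomann, R.V., *The Use of Systems Analysis to Describe the Time Variation of Dissolved Oxygen in a Tidal Stream*, PhD dissertation, New York University, 1963.

[3] Graves, G.W., Hatfield, G.B., and Whinston, A., "Water Pollution Control Using By-Pass Piping", *Water Resources Research* 5, 1969.

[4] Graves, G.W., Pingry, D.E., and Whinston, A., "Application of a Large Scale Nonlinear Programming Problem to Pollution Control", *AFIPS Fall Joint Computer Conference*, 1971.

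[5] Haverly, C.A., "Studies of the Behavior of Recursion for the Pooling Problem", *ACM SIGMAP Bulletin* 25, 1978.

[6] Alfaki, M., and Haugland, D., "Strong Formulations for the Pooling Problem", *Journal of Global Optimization* 56, 2013.

[7] Haugland, D., "The Computational Complexity of the Pooling Problem", *Journal of Global Optimization* 64, 2016.

[8] Schaefer, M., Cardinal, J., and Miltzow, T., "The Existential Theory of the Reals as a Complexity Class: A Compendium", arXiv:2407.18006, 2024.

[9] Chen, J., Huang, X., Kanj, I.A., and Xia, G., "Strong Computational Lower Bounds via Parameterized Complexity", *Journal of Computer and System Sciences* 72, 2006.

[10] Abrahamsen, M., Adamaszek, A., and Miltzow, T., "The Art Gallery Problem is ∃ℝ-complete", *Journal of the ACM* 69, 2022.

[11] Itai, A., "Two-Commodity Flow", *Journal of the ACM* 25, 1978.
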